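# Strong Convergence for Equilibrium and Convex Minimization Problems in ℓ² Requires Nonsummable Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity methods obtain strong convergence by adding small corrections to gradient, projection and resolvent steps. We prove that such corrections cannot be avoided. Suppose that a deterministic or randomized algorithm, using function values, gradients, projections and resolvents, converges in norm to a solution of every solvable smooth convex problem on $\ell^2$. Then, on some problem with a unique solution, the distances of its steps from the cone of directions observed so far have an infinite sum. Nor can its iterates always be Fejér monotone. Both conclusions are sharp. Every nonsummable budget of corrections suffices, and we construct a strongly convergent scheme whose total violation of Fejér monotonicity is as small as desired. We also give one function on which all inertial gradient methods with nonnegative parameters fail to converge strongly, from an open dense set of starting points.

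*2020 Mathematics Subject Classification:* 47H09, 47J25, 65J15, 90C25.

*Key words and phrases:* Equilibrium problem, convex minimization, strong convergence, viscosity method, Fejér monotonicity, inertial method.

## 1. Introduction

Gradient and resolvent iterations in a Hilbert space generally converge only weakly. Many modifications that converge in norm are known. We ask what every such modification must do.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $g:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $U$ be its set of minimizers over $C$. For a monotone bifunction $\phi:C\times C\to\mathbb R$, write
$$EP(\phi)=\{u\in C:\phi(u,v)\ge0\text{ for all }v\in C\},$$
and let $Q_r$ be its resolvent. The problem is to
$$\text{find a point of }S:=U\cap EP(\phi),\tag{1.1}$$
where $S$ is always assumed nonempty.

In 2022, extending work of Tian and Liu [17], Yazdi, Shabani and Hashemi Sababe [19] studied the scheme
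$$\begin{cases}u_n=Q_{r_n}x_n,\\ y_n=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nu_n\big),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_ny_n.\end{cases}\tag{1.2}$$
Here $f$ is a contraction, $F$ is Lipschitz and strongly monotone, and $T_n$ is a relaxation of $P_C(I-\lambda_n\nabla g)$. They proved strong convergence under conditions that include $\sum\alpha_n=\infty$.

The case for the terms containing $\alpha_n$ rests on counterexamples to particular methods. Strong convergence can fail for:

- averaged iterations (Genel and Lindenstrauss [9]);
- subgradient flows (Baillon [1]);
- the proximal point method (Güler [10]; see also [5]);
- alternating projections (Hundal [12]) and gradient projection (Xu [18]);
- Cesàro means of projection, proximal and gradient iterations (Bauschke and Tung [6]).

Bartz, Bauschke, Gao and Moursi [2] recently proved that FISTA does converge strongly on affinely constrained quadratics. Neumann [15] showed that computable rates of convergence need not exist for fixed point problems. Halpern [11] showed that $\sum\alpha_n=\infty$ is needed for his iteration to select the nearest fixed point.

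These results do not exclude a strongly convergent method that uses adaptive parameters, inertia, memory or randomization in place of viscosity. Nor do they exclude one that is Fejér monotone, a property given up both by (1.2) and by the weak-to-strong principle of Bauschke and Combettes [3].

In this paper we settle both questions.

1. Every algorithm in the sense of Definition 2.1 that converges strongly on all problems (1.1) in $\ell^2$ makes nonsummable corrections on some problem, and cannot always be Fejér monotone (Theorem 3.1). Conversely, every nonsummable budget of corrections suffices (Corollary 3.5).
2. In any Hilbert space, strong convergence is compatible with Fejér monotonicity up to errors whose sum is an arbitrarily small prescribed number (Theorem 4.1).
3. The problem in Theorem 3.1 depends on the algorithm. For methods that move along nonnegative combinations of negative gradients at their own iterates, one function defeats all parameter choices, from every starting point having a positive coordinate (Theorem 5.1).

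The idea of carrying a point through infinitely many directions by small turns is that of [1, 9, 12]. Adapting a function to an algorithm's queries is the resisting-oracle method of Nemirovsky and Yudin [14]. Moreau envelopes are a familiar way of smoothing such examples; see, e.g., [13].

## 2. Preliminaries

We assume the standard conditions on $\phi$: it vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. For $r>0$, $Q_rx$ is the unique $z\in C$ with
$$\phi(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad y\in C.$$
The mapping $Q_r$ is firmly nonexpansive and $Fix(Q_r)=EP(\phi)$ [8]. Hence
$$T:=P_C\big(I-\tfrac1L\nabla g\big)Q_1\tag{2.1}$$
is averaged, and $Fix(T)=S$; see [4, 18].

**Definition 2.1.** An *algorithm* starts from $x_0$ and produces outputs $x_1,x_2,\dots$. Before each output it asks finitely many *queries* $(y,r)\in H\times(0,\infty)$. The answer to a query consists of $g(y)$, $\nabla g(y)$, $P_Cy$ and $Q_ry$. Queries, decisions and outputs are Borel functions of the earlier answers and of a random seed. The constant $L$ is known.

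Let $K_n$ be the closed convex cone generated by the *residuals*
$$\nabla g(y),\qquad y-P_Cy,\qquad y-Q_ry$$
of all queries asked before $x_{n+1}$ is produced. The *correction* at step $n$ is
$$d_n:=\operatorname{dist}(x_n-x_{n+1},K_n).$$

Queries may be made anywhere, and memory and computation are unrestricted. We have $d_n=0$ for gradient projection, extragradient and proximal point methods, and for their inertial versions with nonnegative parameters, however these parameters are chosen.

**Definition 2.2.** ([7]) A sequence $\{x_n\}$ is *Fejér monotone* if $\|x_{n+1}-u\|\le\|x_n-u\|$ for all $n$ and all $u\in S$. It is *quasi-Fejér of type I* if there is a summable sequence $\varepsilon_n\ge0$ with
$$\|x_{n+1}-u\|\le\|x_n-u\|+\varepsilon_n,\qquad n\ge0,\ u\in S.$$
*Type II* is defined in the same way with squared norms.

A *model problem* is an instance of (1.1) with
$$C=H=\ell^2,\qquad L=1,\qquad \phi(x,y)=g(y)-g(x).$$
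Then $S=U=EP(\phi)$, and $Q_r$ is the proximal mapping of $rg$.

**Lemma 2.3.** ([4]) *Let $\psi:\ell^2\to[0,\infty)$ be continuous and convex with a zero. For $t>0$, let $p_t(y)$ minimize $\psi(p)+\|p-y\|^2/(2t)$. Then $y-p_t(y)\in t\,\partial\psi(p_t(y))$. The Moreau envelope*
$$g(y)=\psi(p_1(y))+\tfrac12\|y-p_1(y)\|^2$$
*defines a model problem with $S=\psi^{-1}(0)$, and*
$$\nabla g(y)=y-p_1(y),\qquad y-Q_ry=\frac r{1+r}\big(y-p_{1+r}(y)\big).$$

**Lemma 2.4.** ([16]) *Let $T:H\to H$ be averaged with a fixed point. If $a_n\in[0,1]$, $a_n\to0$ and $\sum a_n=\infty$, then the sequence $x_{n+1}=a_nx_0+(1-a_n)Tx_n$ converges in norm to $P_{Fix(T)}x_0$.*

**Lemma 2.5.** ([4]) *If closed convex sets $D_n$ decrease to a nonempty set $D$, then $P_{D_n}x\to P_Dx$ for every $x$.*

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Write $\ell^2_+$ for the cone of nonnegative sequences and $z^+$ for the positive part of $z$.

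**Lemma 2.6.** *Let $0<\theta\le1/18$. There are closed convex cones $\ell^2_+=M_0\supset M_1\supset\cdots$ and numbers $\delta_k>0$, $k\ge1$, such that $\bigcap_kM_k=\{0\}$, $\sum_k\delta_k^2\le\theta$, and*
$$\operatorname{dist}(z,M_k)\le\operatorname{dist}(z,M_{k-1})+\delta_k\|z\|,\qquad z\in\ell^2.\tag{2.2}$$

*Proof.* Put $m_i=\lceil2^i/\theta\rceil$. Starting from $\ell^2_+$, impose one at a time, in lexicographic order of $(i,l)$, the inequalities
$$z_i\ge\frac l{m_i}z_{i-1},\qquad i\ge1,\quad 1\le l\le m_i.$$
Let $M_k$ be the cone obtained after $k$ inequalities. If the $k$-th inequality has indices $(i,l)$, put $\delta_k=1/m_i$. Then $\sum\delta_k^2=\sum1/m_i\le\theta$. A point of all the cones is a nonnegative nondecreasing sequence in $\ell^2$, so it is zero.

If $z\in M_{k-1}$, then $z+\delta_kz_{i-1}e_i\in M_k$, because the inequalities imposed so far bound $z_i$ only from below. For general $z$, apply this to $P_{M_{k-1}}z$, whose norm is at most $\|z\|$. □

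Let $M_k^\circ=\{s:\langle s,v\rangle\le0\text{ for all }v\in M_k\}$, and set
$$N_k(z):=\|P_{M_k}z\|=\sup\{\langle z,v\rangle:v\in M_k,\ \|v\|\le1\}.$$
This function is positively homogeneous and $1$-Lipschitz, and $N_k(z)^2+\operatorname{dist}(z,M_k)^2=\|z\|^2$. In particular,
$$N_k(z-s)\ge N_k(z)\quad\text{if }s\in M_k^\circ,\tag{2.3}$$
$$N_k(z)\ge(1-c^2)\|z\|\quad\text{if }\operatorname{dist}(z,M_k)\le c\|z\|.\tag{2.4}$$

## 3. Necessary Conditions for Strong Convergence

In this section we prove our main result. We take $x_0=0$; a translation gives any other starting point.

**Theorem 3.1.** *Suppose that, on every model problem, the outputs of an algorithm converge in norm to a point of $S$ almost surely. Then:*

(i) *There is a model problem with a unique solution, of norm at most $1$, on which $\sum_nd_n=\infty$ almost surely.*

(ii) *There is a model problem on which, with positive probability, $\|x_{n+1}-u\|>\|x_n-u\|$ for some $n$ and some $u\in S$ with $\|u\|\le4$.*

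(iii) *There is a model problem on which, with positive probability, $\{x_n\}$ is not quasi-Fejér of type II.*

The proof waits until the algorithm has almost solved a problem and then shrinks the solution set slightly, without altering any earlier answer. Three lemmas make this possible.

Fix the algorithm and take $\theta=1/18$. The *run on $\psi$* means the run on the model problem of Lemma 2.3. All runs use the same seed. The *contact points* of a query $(y,r)$ are $p_1(y)$ and $p_{1+r}(y)$. These points and the values of $\psi$ there determine the answer.

For $\psi\le\psi'$, write $\psi\preceq_n\psi'$ for the event that $\psi'=\psi$ at all contact points used by the run on $\psi$ to produce $x_1,\dots,x_n$.

**Lemma 3.2.** *If $\psi\preceq_n\psi'$, the two runs have the same queries, contact points, answers and outputs through $x_n$. Moreover, suppose that $\psi_k\preceq_{n_k}\psi_{k+1}$ along a finite or infinite chain, with $n_k$ nondecreasing. If $\sup_l\psi_l$ is continuous and has a zero, then $\psi_k\preceq_{n_k}\sup_l\psi_l$ for every $k$.*

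*Proof.* Raising a function without changing its value at a minimizer preserves that minimizer. Apply this to the minimizations defining the contact points, one query at a time. This proves the first assertion.

By induction on $l\ge k$, every $\psi_l$ then equals $\psi_k$ at the contact points used through $x_{n_k}$. So does their supremum. □

Identify $H$ with an orthogonal sum of copies of $\ell^2$, called *blocks*, and write $x=(x^0,x^1,\dots)$. For $\xi\in\{0,1\}^{\mathbb N}$ put
$$\psi_\xi(x)=\sup_{i\ge0}4^{-i}\,|x^0_i-2^{-i-1}\xi_i|.$$
Let $M_\infty=\{0\}$. For $b\ge1$, rational $\rho\ge0$ and $1\le k\le\infty$, put
$$E(b,\rho,k)=\{x:x^b+\rho e_0\in M_k\}.$$

A *list* is a finite collection of pairs $(w,E(b,\rho,k))$, with $w\in(0,1]$ rational, in which sets with the same $b$ have the same $\rho$. There are countably many lists. The associated *listed function* $\psi$ is the maximum of $\psi_\xi$ and the functions $w\operatorname{dist}(\cdot,E)$. It is convex and $1$-Lipschitz. It vanishes at the *reference point* $x^*$, which equals $(2^{-i-1}\xi_i)_i$ in block $0$, equals $-\rho e_0$ in each block used by the list, and is zero elsewhere.

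**Lemma 3.3.** *There is a $\xi$ such that, for every listed function $\psi$, almost surely $\psi>0$ at all contact points of the run on $\psi$.*

*Proof.* Fix a list and a seed. Call $\xi$ bad if some contact point is a zero of $\psi$, and let $(y,r)$ be the first query with such a contact point.

The function $\psi$ is positive at the finitely many earlier contact points. The terms of $\psi_\xi(x)$ with $i>I$ are at most $4^{-I}(\|x\|+1)$. For large $I$, deleting them leaves $\psi$ unchanged near each earlier contact point. Since local minimizers of convex functions are global, all earlier answers are unchanged as well.

Thus $(y,r)$ occurs in the run on a function determined by $\xi_0,\dots,\xi_I$. It therefore belongs to a countable set of queries that does not depend on $\xi$.

Suppose that $\psi(p_t(y))=0$, where $t\in\{1,1+r\}$. The function $\psi$ is $4^{-i}$-Lipschitz in the coordinate $x^0_i$, so Lemma 2.3 gives
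$$|y^0_i-2^{-i-1}\xi_i|\le t\,4^{-i},\qquad i\ge0.$$
For a given query, these inequalities determine all but finitely many $\xi_i$. Hence only countably many $\xi$ are bad.

Now let the $\xi_i$ be independent fair bits. Contact points depend continuously on $(\xi,y,t)$, so runs are jointly measurable in $\xi$ and the seed. By Fubini's theorem and the countability of the lists, almost every $\xi$ has the required property. □

Fix this $\xi$. Only finitely many contact points are used through $x_n$. So, for a listed function $\psi$ and any set $E$ that can be added to its list,
$$\Pr\big(\psi\preceq_n\max\{\psi,w\operatorname{dist}(\cdot,E)\}\big)\to1\qquad\text{as }w\downarrow0.\tag{3.1}$$

**Lemma 3.4.** *Let $\psi_0$ be a listed function with zero set $W$. Let $n\ge0$, let $\rho>0$ be rat, and let $0<\eta<1$. There are an unused block $b$, times $n\le n_0<\dots<n_m$, and listed functions*
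$$\psi_k=\max\{\psi_{k-1},\,w_k\operatorname{dist}(\cdot,E(b,\rho,k))\},\qquad1\le k\le m,$$
*with the following property. Let $X_k$ be the output at time $n_k$ of the run on $\psi_k$, and let $z_k=X_k^b+\rho e_0$. With probability at least $1-\eta$:*

(a) $\psi_k\preceq_{n_k}\psi_{k+1}$ *for $k<m$;*

(b) $\operatorname{dist}(X_k,W)$ *and* $\operatorname{dist}(z_k,M_k)$ *are at most $\delta_{k+1}^2\rho/4$ for $k\le m$;*

(c) $\|z_0\|\ge3\rho/4$ *and* $\|z_m\|<\rho/4$.

*Proof.* The run on $\psi_0$ converges to a point of $W$. Choose $n_0\ge n$ so that $\operatorname{dist}(X_0,W)\le\delta_1^2\rho/4$ except with probability $\eta/8$. Since $\|X_0^b\|\to0$ as $b\to\infty$, choose an unused block $b$ with $\|X_0^b\|\le\delta_1^2\rho/4$, again except with probability $\eta/8$. As $\rho e_0\in M_0$, this gives (b) for $k=0$ and the first part of (c).

Given $\psi_k$ and $n_k$, use (3.1) to choose $w_{k+1}$ so that (a) holds for $k$ except with probability $2^{-k-3}\eta$. The run on $\psi_{k+1}$ converges to a point of $W\cap E(b,\rho,k+1)$. So we can choose $n_{k+1}>n_k$ such that (b) holds for $k+1$ except with probability $2^{-k-3}\eta$.

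Continue indefinitely. All these conditions hold on an event of probability at least $1-3\eta/4$. The function $\psi_\infty=\sup_k\psi_k$ is convex and $1$-Lipschitz, with the nonempty zero set $W\cap\{x:x^b=-\rho e_0\}$. By Lemma 3.2, on this event $\{X_k\}$ is a subsequence of the run on $\psi_\infty$. That run converges in norm, so $z_k\to0$ almost surely on the event.

Choose $m$ so that $\|z_m\|<\rho/4$ there, apart from an additional probability of at most $\eta/4$. Discard the later functions. □

*Proof of Theorem 3.1.* We divide the proof into five steps.

**Step 1. The norm cannot be lost through small turns alone.** Work on the event of Lemma 3.4. Let $l\le m$ be the first index with $\|z_l\|<\rho/4$. For $k<l$, (b) and (2.2) give $\operatorname{dist}(z_k,M_{k+1})\le2\delta_{k+1}\|z_k\|$. By (2.4),
$$N_{k+1}(z_k)\ge(1-4\delta_{k+1}^2)\|z_k\|.\tag{3.2}$$
Suppose that numbers $\Delta_k\ge0$ satisfy
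$$\|z_{k+1}\|\ge(1-9\delta_{k+1}^2)\|z_k\|-\Delta_k,\qquad k<l.\tag{3.3}$$
Since $\prod_k(1-9\delta_k^2)\ge1-9\theta=1/2$, we obtain $\rho/4>3\rho/8-\sum_{k<l}\Delta_k$. Thus
$$\sum_{k<l}\Delta_k>\rho/8.\tag{3.4}$$

**Step 2. One block forces corrections of total size $\rho/8$.** Let $x^*$ be the reference point of $\psi_{k+1}$, and regard $v\in M_{k+1}$ as a vector in block $b$. Then $\psi_{k+1}(x^*+\lambda v)=0$ for all $\lambda\ge0$. Every $s\in\partial\psi_{k+1}(p)$ therefore satisfies
$$0\ge\psi_{k+1}(p)+\langle s,x^*+\lambda v-p\rangle.$$
Letting $\lambda\to\infty$ gives $s^b\in M_{k+1}^\circ$.

By Lemma 2.3, in the run on $\psi_{k+1}$ the $b$-th block of every element of $K_i$ lies in $M_{k+1}^\circ$. Hence, by (2.3),
$$N_{k+1}(x^b_{i+1}+\rho e_0)\ge N_{k+1}(x^b_i+\rho e_0)-d_i.\tag{3.5}$$
By (a), this run passes through $X_k$ at time $n_k$. Summing (3.5) and using (3.2) gives (3.3) with
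$$\Delta_k=\sum_{n_k\le i<n_{k+1}}d_i.$$
By Lemma 3.2, these are also the corrections of the run on $\psi_m$. Consequently, with probability at least $1-\eta$,
$$\psi_0\preceq_n\psi_m\qquad\text{and}\qquad\sum_{n\le i<n_m}d_i>\rho/8\ \text{ in the run on }\psi_m.\tag{3.6}$$

**Step 3. Proof of (i).** Put $\Psi_0=\psi_\xi$ and $t_0=0$. For $j\ge1$, apply (3.6) with
$$\psi_0=\Psi_{j-1},\qquad n=t_{j-1},\qquad\rho=\frac1{2j},\qquad\eta=2^{-j},$$
and set $t_j=n_m$.

Next add $E(j,\rho',\infty)$ to the list of $\psi_m$. Here $\rho'$ is the number already assigned to block $j$, or $0$ if that block is unused. Call the resulting function $\Psi_j$. By (3.1), its new weight can be chosen so that $\psi_m\preceq_{t_j}\Psi_j$ except with probability $2^{-j}$.

The function $\Psi=\sup_j\Psi_j$ is convex and $1$-Lipschitz. Every block of a zero of $\Psi$ is prescribed, and the prescribed point has squared norm at most
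$$\frac13+\sum_{j\ge1}\frac1{4j^2}<1.$$
So $\Psi$ has exactly one zero.

By the Borel–Cantelli lemma, almost surely both events of round $j$ occur for all large $j$. Lemma 3.2 then shows that the run on $\Psi$ satisfies
$$\sum_{t_{j-1}\le i<t_j}d_i>\frac1{16j}$$
for all large $j$. This proves (i).

**Step 4. Proof of (ii).** Apply Lemma 3.4 once, with $\psi_0=\psi_\xi$, $n=0$ and $\rho=\eta=1/2$. The functions $\psi_1,\dots,\psi_m$ share a reference point $x^*$, and $\|x^*\|<1$.

Suppose that (ii) fails. Then, almost surely, in each of their runs the distance to every solution of norm at most $4$ is nonincreasing. Work on the event of the lemma and fix $k<l$. From $\|X_k-x^*\|\le1$ we get $\|X_k\|\le2$ and $\|z_k\|\le1$.

Let $v=P_{M_{k+1}}z_k$. Obtain $u$ from $P_WX_k$ by replacing its $b$-th block with $2v-\rho e_0$. The set $W$ places no restriction on that block, so $\psi_{k+1}(u)=0$. Since $z_k-v\perp v$, we have $\|z_k-2v\|=\|z_k\|$. By (b),
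$$\|X_k-u\|\le(1+\delta_{k+1}^2)\|z_k\|,$$
and in particular $\|u\|\le4$. Hence
$$\|z_{k+1}-2v\|\le\|X_{k+1}-u\|\le(1+\delta_{k+1}^2)\|z_k\|.$$
Together with (3.2), this gives
$$\|z_{k+1}\|\ge2\|v\|-(1+\delta_{k+1}^2)\|z_k\|\ge(1-9\delta_{k+1}^2)\|z_k\|.$$
So (3.3) holds with all $\Delta_k=0$, contrary to (3.4).

**Step 5. Proof of (iii).** Use the functions of Step 4, and suppose that their runs are almost surely of type II. In the run on $\psi_{k+1}$, insert $u=x^*+\lambda v$, with $v\in M_{k+1}$ in block $b$, into
$$\|x_{i+1}-u\|^2\le\|x_i-u\|^2+\varepsilon_i.$$
Letting $\lambda\to\infty$ gives $x^b_i-x^b_{i+1}\in M_{k+1}^\circ$. So (3.5) holds with $0$ in place of $d_i$. Again (3.3) holds with all $\Delta_k=0$, contrary to (3.4). □

**Corollary 3.5.** *For a sequence $\alpha_n\ge0$, the following are equivalent.*

(i) *Some algorithm satisfies $d_n\le\alpha_n$ for all $n$ and converges in norm to a solution, almost surely, on every problem (1.1) in $\ell^2$.*

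(ii) $\sum_n\alpha_n=\infty$.

*Proof.* Theorem 3.1(i) shows that (i) implies (ii). Conversely, we may assume that $\alpha_n\le1$. With $T$ from (2.1), put
$$a_n=\frac{\alpha_n}{(1+\alpha_0+\dots+\alpha_n)(1+\|x_0-Tx_n\|)},\qquad x_{n+1}=a_nx_0+(1-a_n)Tx_n.$$
Since $x_n-Tx_n\in K_n$, we have $d_n\le\alpha_n$. By induction, $\|x_n-u\|\le\|x_0-u\|$ for $u\in S$, so the iterates are bounded. Thus $a_n\to0$, and $\sum a_n=\infty$ by the Abel–Dini theorem. Apply Lemma 2.4. □

**Remark 3.6.** On a model problem, the scheme (1.2) has
$$d_n\le\alpha_n\|\gamma f(x_n)-\mu F(T_nu_n)\|,$$
which is $O(\alpha_n)$ along a convergent run. So, for fixed $f$ and $F$, the condition $\sum\alpha_n=\infty$ in [19] is needed for strong convergence even when the solution is unique. This remains true if the parameters are chosen adaptively or at random.

**Remark 3.7.** Given countably many algorithms satisfying the hypothesis of Theorem 3.1, one problem serves for all of them in part (i). Indeed, apply the theorem to the algorithm that selects one of them at random.

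Some dependence on the algorithm is unavoidable. For a known model problem, choose $r_n$ so large that $\|Q_{r_n}x_n-P_Sx_n\|\le2^{-n}$. Then $x_{n+1}=Q_{r_n}x_n$ converges in norm with $d_n=0$.

## 4. An Iterative Scheme

We now show that type I behaves differently from type II. The scheme below tries small viscosity steps toward many anchors. It repeats a trial only after later information confirms that the step was nearly Fejér monotone.

Let $T:H\to H$ be nonexpansive with $Fix(T)\ne\emptyset$; for problem (1.1), use (2.1). Fix $\varepsilon\in(0,1]$. Let $j(0),j(1),\dots$ be the sequence
$$0,\ 0,1,\ 0,1,2,\ \dots,$$
so that $j(n)\le n$ and every nonnegative integer occurs infinitely often.

The scheme keeps a number $\Pi$, initially $0$, and registers numbered $0,1,\dots$, initially empty. At step $n$, put $i=j(n)$ and
$$y_n=Tx_n,\qquad D_n=\bigcap_{k\le n}\{u:\|y_k-u\|\le\|x_k-u\|\}.$$
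The set $D_n$ is a polyhedron containing $Fix(T)$. Perform the following operations.

(S1) If register $i$ holds a triple $(y,z,t)$ and
$$\|P_{D_n}y-z\|\le\min\Big\{\frac{\|y-z\|}2,\ \frac{\varepsilon\|y-z\|^2}{2(2+\Pi)^2}\Big\},\tag{4.1}$$
add $t\|y-z\|^2$ to $\Pi$ and empty the register. The step that stored this triple is now *confirmed*.

(S2) If register $i$ is now empty, put
$$\begin{cases}z_n=P_{D_n}x_{j(i)},\\ t_n=\varepsilon2^{-i-2}(1+\|y_n-z_n\|)^{-2},\\ x_{n+1}=t_nz_n+(1-t_n)y_n,\end{cases}\tag{4.2}$$
and store $(y_n,z_n,t_n)$ in the register. Otherwise put $x_{n+1}=y_n$.

**Theorem 4.1.** *For every $x_0\in H$, the sequence generated by* (S1)–(S2) *converges in norm to a fixed point of $T$. Moreover, there are $\varepsilon_n\ge0$ with $\sum_n\varepsilon_n\le\varepsilon$ such that*
$$\|x_{n+1}-u\|\le\|x_n-u\|+\varepsilon_n,\qquad n\ge0,\ u\in Fix(T).$$

*Proof.* Let $D=\bigcap_nD_n\supset Fix(T)$. Then $\|y_n-u\|\le\|x_n-u\|$ for $u\in D$. For a step of the form (4.2), write $\rho_n=\|y_n-z_n\|$.

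**Step 1. The errors are summable.** For a step $x_{n+1}=y_n$ that stores no triple, put $\varepsilon_n=0$.

For a step (4.2) that is never confirmed, put $\varepsilon_n=t_n\rho_n\le\varepsilon2^{-i-2}$. There is at most one such step for each register, so these errors total at most $\varepsilon/2$.

If step $n$ is confirmed at time $n'$, put
$$\hat y_n=t_nP_{D_{n'}}y_n+(1-t_n)y_n,\qquad\varepsilon_n=\|x_{n+1}-\hat y_n\|.$$
By (4.1), $\|y_n-P_{D_{n'}}y_n\|\ge\rho_n/2$. The projection inequality gives
$$\|\hat y_n-u\|^2\le\|y_n-u\|^2-t_n\rho_n^2/4,\qquad u\in D.\tag{4.3}$$
Let $\Pi$ and $\Pi'=\Pi+t_n\rho_n^2\le\Pi+1$ be the values before and after this confirmation. Again by (4.1),
$$\varepsilon_n\le\frac{\varepsilon(\Pi'-\Pi)}{2(2+\Pi)^2}\le\frac\varepsilon2\Big(\frac1{1+\Pi}-\frac1{1+\Pi'}\Big).$$
Summed in order of confirmation, these errors total at most $\varepsilon/2$.

Hence $\sum\varepsilon_n\le\varepsilon$, and at every step
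$$\|x_{n+1}-u\|\le\|y_n-u\|+\varepsilon_n\le\|x_n-u\|+\varepsilon_n,\qquad u\in D.\tag{4.4}$$

**Step 2. The number $\Pi$ stays bounded.** Fix $u\in D$. By (4.4), $\|x_n-u\|\le R:=\|x_0-u\|+\varepsilon$. Square the one-step estimates, use (4.3) at confirmed steps, and sum. This gives
$$\Pi_\infty:=\sum_{n\text{ confirmed}}t_n\rho_n^2\le4(R^2+2R\varepsilon+\varepsilon^2)<\infty.$$

**Step 3. The projections onto $D$ converge.** Let $\{v_k\}$ be the sequence $x_0,y_0,x_1,y_1,\dots$. By (4.4), there are $\omega_k\to0$ with $\|v_l-u\|\le\|v_k-u\|+\omega_k$ for $l>k$ and $u\in D$. So $\operatorname{dist}(v_k,D)$ has a limit $\sigma$. For $l>k$,
$$\begin{aligned}\|P_Dv_l-P_Dv_k\|^2&\le\|v_l-P_Dv_k\|^2-\operatorname{dist}(v_l,D)^2\\&\le(\operatorname{dist}(v_k,D)+\omega_k)^2-\operatorname{dist}(v_l,D)^2.\end{aligned}$$
Thus $P_Dx_n$ and $P_Dy_n$ converge in norm to the same point $p\in D$.

**Step 4. We have $\sigma=0$.** Suppose that $\sigma>0$, and put
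$$\tau=\min\Big\{\frac\sigma4,\ \frac{\varepsilon\sigma^2}{8(2+\Pi_\infty)^2}\Big\}.$$
Choose $m$ with $\|P_Dx_m-p\|<\tau/3$. By Lemma 2.5 and Step 3, there is an $N$ such that
$$\|P_{D_n}x_m-P_Dy_n\|<\tau,\qquad\operatorname{dist}(y_n,D)\ge3\sigma/4,\qquad n\ge N.$$

Choose $i\ge N$ with $j(i)=m$. Every step (4.2) using register $i$ occurs at a time $n\ge N$. It therefore satisfies $\|P_Dy_n-z_n\|<\tau$ and $\rho_n\ge\sigma/2$.

For its triple, the right side of (4.1) is always at least $\tau$. By Lemma 2.5, the left side is eventually less than $\tau$. So every such step is confirmed, and register $i$ is used infinitely often. Each confirmation adds at least
$$\varepsilon2^{-i-2}\Big(\frac\sigma{2+\sigma}\Big)^2$$
to $\Pi$, contrary to Step 2.

Hence $\sigma=0$ and $x_n\to p$. Since $p\in D$, we have $\|Tx_n-p\|\le\|x_n-p\|\to0$, and therefore $Tp=p$. □

**Remark 4.2.** Theorem 3.1(i) applies to this scheme, so its corrections are nonsummable on some problem. There is no conflict: $d_n$ is measured against the information available at step $n$, whereas $\varepsilon_n$ is measured against the true solution set.

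## 5. A Test Problem

For methods that use gradients only at their own iterates, the counterexample can be fixed in advance. The coefficients below may be unbounded and may be chosen with full knowledge of $g$.

**Theorem 5.1.** *Let $0<\varepsilon\le1/2$. There is a convex function $g$ on $\ell^2$, with $1$-Lipschitz gradient and unique minimizer $0$, having the following property. Let $x_0\in\ell^2$ be arbitrary, and let*
$$x_{n+1}=(1-\alpha_n)x_n-\sum_{i\le n}c_{n,i}\nabla g(x_i)+q_n,\tag{5.1}$$
*where $\alpha_n\in[0,1]$, $c_{n,i}\ge0$ and $q_n\in\ell^2_+$. Then*
$$\|x_n\|\ge(1-\varepsilon)\,\|x_0^+\|\prod_{i<n}(1-\alpha_i),\qquad n\ge0.$$

*Proof.* Use Lemma 2.6 with $\theta=\varepsilon/9$. Put
$$w_0=1,\qquad w_k=\delta_1\cdots\delta_k,\qquad h(z)=\sup_{k\ge0}w_k\operatorname{dist}(z,M_k).$$
The function $h$ is sublinear and $1$-Lipschitz, and vanishes only at $0$. Let $g$ be the Moreau envelope of $h^2/2$.

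We claim that every $x$ has an index $k=k(x)$ such that
$$\nabla g(x)\in M_k^\circ,\qquad\text{and}\qquad N_k(x)\ge(1-9\delta_k^2)\|x\|\ \text{ if }k\ge1.\tag{5.2}$$
Take $k(0)=0$. For $x\ne0$, let $p=x-\nabla g(x)$ be its proximal point. Then $p\ne0$, $\|p\|\le\|x\|$ and $\nabla g(x)\in h(p)\partial h(p)$.

Since $w_j\to0$, there is a largest index $k$ attaining the supremum at $p$. Near $p$, the function $h$ equals $\max_{j\le k}w_j\operatorname{dist}(\cdot,M_j)$, which is sublinear and vanishes on $M_k$. Hence $\partial h(p)\subset M_k^\circ$.

If $k\ge1$, then $w_{k-1}\operatorname{dist}(p,M_{k-1})\le h(p)\le w_k\|p\|$. By (2.2), $\operatorname{dist}(p,M_k)\le2\delta_k\|p\|$. Also $\|x-p\|\le h(p)\le\delta_k\|p\|$. So $\operatorname{dist}(x,M_k)\le3\delta_k\|x\|$, and (2.4) proves (5.2).

Let $\kappa_n=\max_{i\le n}k(x_i)$. The cone $M_{\kappa_n}^\circ$ contains $-q_n$ and all $\nabla g(x_i)$ with $i\le n$. Therefore
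$$N_{\kappa_n}(x_{n+1})\ge(1-\alpha_n)N_{\kappa_n}(x_n).$$
If $\kappa_{n+1}>\kappa_n$, then (5.2) gives
$$N_{\kappa_{n+1}}(x_{n+1})\ge(1-9\delta_{\kappa_{n+1}}^2)N_{\kappa_n}(x_{n+1}).$$
Initially, $N_{\kappa_0}(x_0)$ equals $\|x_0^+\|$ if $\kappa_0=0$, and is at least $(1-9\delta_{\kappa_0}^2)\|x_0^+\|$ otherwise.

Each factor $1-9\delta_k^2$ occurs at most once, and their product is at least $1-\varepsilon$. Since $\|x_n\|\ge N_{\kappa_n}(x_n)$, the result follows. □

**Example 5.2.** Let $C=\ell^2$ or $C=\ell^2_+$. With $x_{-1}=x_0$, consider
$$\begin{cases}y_n=x_n+a_n(x_n-x_{n-1}),\\ x_{n+1}=P_C\big(y_n+b_n(x_n-x_{n-1})-\lambda_n\nabla g(y_n)\big),\end{cases}$$
where $a_n,b_n,\lambda_n\ge0$ are arbitrary. This includes gradient projection, the heavy-ball method, Nesterov's method and FISTA, with any line search and any resetting of the momentum to zero. It also includes nonlinear conjugate gradient methods with positive step lengths and nonnegative conjugacy parameters.

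Since $P_Cz-z\in\ell^2_+$, induction shows that $x_0,y_0,x_1,y_1,\dots$ has the form (5.1) with all $\alpha_n=0$. Hence
$$\|x_n\|\ge(1-\varepsilon)\|x_0^+\|,\qquad n\ge0.$$
For $C=\ell^2$, strong convergence to the minimizer thus fails from the open dense set of starting points having a positive coordinate. For $C=\ell^2_+$, it fails from every feasible starting point other than the minimizer, and the distance to the minimizer never falls below $1-\varepsilon$ times its initial value.
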